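\documentclass[letterpaper, 10pt, onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mydef}{Definition}[section]
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lemma}[mydef]{Lemma}
\newtheorem{prop}[mydef]{Proposition}
\newtheorem{remark}[mydef]{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{\LARGE \bf Logarithmic Memory for the Augmented Distributed Observer\\ under the Laplacian Eigenratio Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Martins showed that a network of $m$ augmented observers can estimate the state of a detectable LTI system whose spectral radius is below a ratio of Laplacian eigenvalues. Later work removed this condition and bounded the total number of augmented states by $m-1$. We show that, under the original condition, $n_u\log m/\log(1+\sqrt2)+O(1)$ augmented states suffice for a fixed exponentially unstable system with $n_u$ unstable eigenvalues.

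We prove converses for a scalar system with one sensor, symmetric weights, and observers that exchange only their estimates. In this setting every graph of bounded degree needs $\Omega(\log m)$ augmented states. Under the eigenratio condition $\log m/\log(3+2\sqrt2)+O(1)$ suffice, and no smaller coefficient is valid for all such systems. On random regular graphs the condition is a sharp threshold. Below it we find the exact logarithmic asymptotics for Laplacian weights, and above it every symmetric choice of weights needs $\Omega(m)$ augmented states.
\end{abstract}

\section{INTRODUCTION}
This paper concerns the memory that a network of $m$ observers needs in order to estimate the state of the LTI system
\begin{equation}\label{eq_plant}
x(k+1)=Ax(k),\qquad y_i(k)=C_ix(k),\qquad i\in\{1,\cdots,m\},
\end{equation}
where $x(k)\in\mathbb{R}^n$ and $C=(C_1^T,\cdots,C_m^T)^T$. Observer $i$ measures $y_i$ and communicates once per time step with its neighbors in a connected undirected graph. In the scheme of Park and Martins \cite{park2012}, it averages the estimates of its neighbors with symmetric scalar weights, and it corrects the average with the help of an \textit{augmented state}. They proved that all estimates can be made to converge to $x(k)$ if $(A,C)$ is detectable and
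\begin{equation}\label{eq_ratio}
\rho(A)<\frac{\lambda_m+\lambda_2}{\lambda_m-\lambda_2},
\end{equation}
where $0=\lambda_1<\lambda_2\le\cdots\le\lambda_m$ are the eigenvalues of the Laplacian matrix $L$. Their proof rules out unstable fixed modes and does not estimate the dimension of the augmented states.

The same authors later showed that \eqref{eq_ratio} is not needed for existence if the weights are chosen generically \cite{park2017}. One might conclude that \eqref{eq_ratio} was an artifact of the first proof. Our question is whether it still separates two kinds of networks once the augmented states are counted.

The best bound on this count that we know for general graphs is linear in $m$. Under suitable conditions $m-1$ augmented states suffice in \cite{park2017}. Wang and Morse \cite{wang2018} assign the whole spectrum with $m-1$ augmented states, and they ask for distributed observers of least dimension. The growth of the augmentation with the network is still listed as a drawback of this approach in \cite{zhao2026}.

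Other designs avoid augmentation by using other resources. Khan \textit{et al.} \cite{khan2010} work under stronger assumptions. Mitra and Sundaram \cite{mitra2018} route each part of the state along a directed tree rooted at a sensor that observes it. Their weights are therefore nonsymmetric, in general matrix valued, and adapted to the positions of the sensors. Fattore \textit{et al.} \cite{fattore2026} treat the Jordan blocks separately, Wang \textit{et al.} \cite{wang2019} communicate several times per step, and Han \textit{et al.} \cite{han2018} reduce the order in continuous time, where high gain is available. We keep the weights of \cite{park2012}, with which an observer that has no sensor runs the same recursion wherever the sensors are.

Our contribution is to show that \eqref{eq_ratio} governs memory. Under \eqref{eq_ratio} we replace the bound $m-1$ by $O(\log m)$ for every fixed detectable system with $\rho(A)>1$, however small the margin in \eqref{eq_ratio} is. For a scalar system with one sensor, and observers that exchange only estimates, we prove that the logarithm is necessary on graphs of bounded degree and we find its best universal coefficient. In the same setting we prove that, on random regular graphs, the memory jumps from logarithmic to at least linear where \eqref{eq_ratio} fails.

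Several of our tools are known. The reduction to one sensor is the decomposition of \cite{mitra2018}. That a node can extract the consensus mode from its own past is the idea of \cite{sundaram2007}, and rational functions of a weight matrix are used as filters in \cite{isufi2017}. Our scalar design is a multipoint Pad\'e construction for a Markov function, and the matching converse uses a Bernstein--Walsh estimate; see \cite{stahl1992} for this circle of ideas. The sign argument in Lemma \ref{lemma_identity}(a) is that of parity interlacing \cite{youla1974}. That a near cancellation of a pole and a zero can force a high order was observed for stable compensators in \cite{smith1986}.

\textbf{We use the following notation:}
\begin{itemize}
\item $e_i$ is the $i$-th unit vector of $\mathbb{R}^m$, $\one$ is the vector of ones, and $\mathcal{N}_i$ consists of $i$ and its neighbors.
\item A polynomial is \textit{Schur} if its zeros lie in the open unit disc. An eigenvalue is \textit{unstable} if its modulus is at least one. The number of unstable eigenvalues of $A$, with multiplicity, is $n_u$.
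\item The \textit{spectral measure} $\sigma$ of a symmetric matrix at vertex $i$ gives each eigenvalue $x$ the mass $\sigma_x$, the squared norm of the projection of $e_i$ on its eigenspace. It is a probability measure. Its \textit{atoms} are the $x$ with $\sigma_x>0$.
\item $T_k$ is the Chebyshev polynomial of the first kind of degree $k$.
\end{itemize}

Section \ref{section_problem} defines the observer and its memory. Section \ref{section_main} states and proves the theorems, and Section \ref{section_discussions} discusses their limits. Three supporting proofs are placed in the Appendix.

\section{Problem Formulation}\label{section_problem}
A \textit{weight matrix} is a real symmetric matrix $\W=(\mathbf{w}_{ij})$ with $\W\one=\one$ and $\mathbf{w}_{ij}=0$ for $j\notin\mathcal{N}_i$. Its entries may be negative. With $\xi_i\in\mathbb{R}^{\mu_i}$ denoting the augmented state, the observer of \cite{park2012} is
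\begin{equation}\label{eq_observer}
\begin{split}
\hat x_i(k+1)&=\sum_{j\in\mathcal{N}_i}\big[\mathbf{w}_{ij}A\hat x_j(k)+\mathbf{H}_{ij}\big(y_j(k)-C_j\hat x_j(k)\big)+\mathbf{S}_{ij}\xi_j(k)\big],\\
\xi_i(k+1)&=\sum_{j\in\mathcal{N}_i}\big[\mathbf{R}_{ij}\xi_j(k)+\mathbf{Q}_{ij}\big(y_j(k)-C_j\hat x_j(k)\big)\big].
\end{split}
\end{equation}
Let $\bar C=\mathrm{diag}(C_1,\cdots,C_m)$. The errors $\epsilon_i=x-\hat x_i$ obey
\begin{equation}\label{eq_error}
\begin{pmatrix}\epsilon(k+1)\\ \xi(k+1)\end{pmatrix}=
\begin{pmatrix}\W\otimes A-\mathbf{H}\bar C&-\mathbf{S}\\ \mathbf{Q}\bar C&\mathbf{R}\end{pmatrix}
\begin{pmatrix}\epsilon(k)\\ \xi(k)\end{pmatrix}.
\end{equation}
We call the gains \textit{local} if $\mathbf{H},\mathbf{S},\mathbf{Q},\mathbf{R}$ are block diagonal. Then only the estimates $\hat x_j$ are transmitted, as in \cite{park2017}.

\begin{mydef}
The \textit{memory} of \eqref{eq_observer} is $\mu=\sum_i\mu_i$. We write $\mu^*(\W)$ for the least memory with which local gains make \eqref{eq_error} asymptotically stable, and set $\mu^*(\W)=\infty$ if there are no such gains.
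\end{mydef}

We assume throughout that $\rho=\rho(A)>1$. The upper bounds use only the following property of $\W$:
\begin{equation}\label{eq_gap}
\rho\,|w|<1\quad\text{for every eigenvalue $w$ of the restriction of $\W$ to $\one^\perp$.}
\end{equation}
For $\W=I_m-\alpha L$, this says that $\lambda_2^{-1}(1-\rho^{-1})<\alpha<\lambda_m^{-1}(1+\rho^{-1})$. This is the range of $\alpha$ in \cite{park2012}, and it is nonempty exactly when \eqref{eq_ratio} holds.

The lower bounds concern the \textit{scalar system}
\begin{equation}\label{eq_scalar}
n=1,\qquad A=a>1,\qquad C_1=1,\qquad C_2=\cdots=C_m=0.
\end{equation}
For an interval $E=[l,r]$ with $-1\le l<r\le1$ and a complex number $t\ne a$, we define
\begin{equation}\label{eq_gamma}
\Gamma_E(t)=\arccosh\frac{|t-r|(a-l)+|t-l|(a-r)}{(r-l)\,|t-a|},\qquad \gamma(E)=\max_{|t|\le1}\Gamma_E(t).
\end{equation}
The number $\gamma(E)$ is positive and depends continuously on $(a,l,r)$.

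\section{Main Result}\label{section_main}
We state three theorems first. The supporting lemmas and propositions follow, and each theorem is proved once its ingredients are available.

\begin{thm}[Logarithmic Memory]\label{thm_general}
Let $\rho(A)>1$, and let $C^\circ$ be a matrix formed by rows of $C$ such that $(A,C^\circ)$ is detectable. Every weight matrix that satisfies \eqref{eq_gap} has
$$\mu^*(\W)\le\frac{n_u\log m}{\log(1+\sqrt2)}+c_0.$$
The constant $c_0$ depends only on $(A,C^\circ)$. It does not depend on $m$, the graph, $\W$, or the positions of the sensors.
\end{thm}

\begin{thm}[The Scalar System]\label{thm_scalar}
Consider \eqref{eq_scalar}, and let $K=3(a+1)/(a-1)$.
\begin{itemize}
\item[(i)] Every weight matrix that satisfies \eqref{eq_gap} has
$$\mu^*(\W)\le\left\lceil\frac{\log\big(4(a+1)^4m\big)}{\log(3+2\sqrt2)}\right\rceil+2.$$
\item[(ii)] If all degrees of the graph are at most $d$, then every weight matrix has
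$$\mu^*(\W)\ge\frac{\log m}{2\log\big((d+1)K^2\big)}-1.$$
\end{itemize}
\end{thm}

For a uniformly random $d$-regular graph with $d\ge3$, the right side of \eqref{eq_ratio} converges in probability to $\rho_d=d/(2\sqrt{d-1})$ \cite{friedman2008,hoory2006}.

\begin{thm}[Sharp Threshold]\label{thm_random}
Fix $d\ge3$ and $a>1$. Consider \eqref{eq_scalar} on a uniformly random $d$-regular graph with $m\to\infty$ vertices.
\begin{itemize}
\item[(i)] Let $a<\rho_d$. Fix $\alpha>0$, for instance $\alpha=1/d$, such that
$$E=\Big[a\big(1-\alpha d-2\alpha\sqrt{d-1}\big),\ a\big(1-\alpha d+2\alpha\sqrt{d-1}\big)\Big]\subset(-1,1).$$
Then $\mu^*(I_m-\alpha L)/\log m$ converges in probability to $1/(2\gamma(E))$.
\item[(ii)] Let $a>\rho_d$. There is $c>0$ such that, with probability tending to one, $\mu^*(\W)\ge cm$ for all weight matrices $\W$.
\end{itemize}
\end{thm}

\begin{remark}
Take $\alpha=1/d$ and let $a$ increase to $\rho_d$. Then $E$ increases to $[-1,1]$, and $2\gamma(E)$ tends to $\log(3+2\sqrt2)$ by Lemma \ref{lemma_cheb}(b). So the coefficient of $\log m$ in Theorem \ref{thm_scalar}(i) is the smallest that is valid for all $a$. For $a=1.05$ and $m=10^6$, that theorem gives $13$ augmented states in place of $999{,}999$.
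\end{remark}

\subsection{Preliminary Results}
The first lemma turns the choice of gains into a choice of polynomials.

\begin{lemma}\label{lemma_loop}
Suppose that only observer $i$ has nonzero gains, that these are local, and that they use a single row $c$ of $C_i$. Let $\sigma$ be the spectral measure of $\W$ at $i$, and let $G(z)=\sum_w\sigma_w\,c(zI-wA)^{-1}$. The characteristic polynomials of \eqref{eq_error} attainable with $\mu$ augmented states at observer $i$ are exactly
$$\det(zI-\W\otimes A)\,\big(q(z)+G(z)p(z)\big),$$
where $q$ is a real monic polynomial of degree $\mu$, and $p$ is a vector of $n$ real polynomials of degree at most $\mu$.
\end{lemma}

\begin{proof}
Put $q=\det(zI-\mathbf{R}_{ii})$ and $p/q=\mathbf{H}_{ii}+\mathbf{S}_{ii}(zI-\mathbf{R}_{ii})^{-1}\mathbf{Q}_{ii}$. We have $G=(e_i^T\otimes c)(zI-\W\otimes A)^{-1}(e_i\otimes I_n)$. The formula follows from a Schur complement and the determinant of a rank one update. Every pair $(p,q)$ is realized by the controllable canonical form.
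\end{proof}

Next we record a form of the classical Chebyshev--Markov rational functions. For nonreal $t$ let $D_t(z)=(z-t)(z-\bar t)$.

\begin{lemma}\label{lemma_cheb}
Let $a>1$ and let $E=[l,r]$ be as in \eqref{eq_gamma}.
\begin{itemize}
\item[(a)] For each nonreal $t$ and integer $k\ge0$ there is a real polynomial $P_k$ of degree at most $k$ with
$$|P_k(x)|\le|x-t|^k\ \text{ on } E,\qquad P_k(a)=|a-t|^k\cosh\big(k\Gamma_E(t)\big).$$
\item[(b)] For $E=[-1,1]$ we have $\gamma(E)=\log(1+\sqrt2)$. The maximum is attained at the nonreal point $t_0=(1+\mathrm{i}a)/(a+\mathrm{i})$ of the unit circle.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\ell(z)=\big(|r-t|(z-l)+|l-t|(z-r)\big)/(r-l)$. Since
$$(r-l)(x-t)=(r-t)(x-l)+(l-t)(r-x),$$
the triangle inequality gives $|\ell(x)|\le|x-t|$ on $E$ and $\ell(a)\ge|a-t|$. Take $P_k=D_t^{k/2}\,T_k(\ell/D_t^{1/2})$. This is a polynomial because $T_k$ has the parity of $k$.

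(b) The map $u=(at-1)/(a-t)$ is a bijection of the closed unit disc, and the fraction in \eqref{eq_gamma} equals $(|u-1|+|u+1|)/2$. This is at most $\sqrt{1+|u|^2}\le\sqrt2$, with equality at $u=\mathrm{i}$, that is, at $t=t_0$.
\end{proof}

\subsection{Gain Parameters with Logarithmic Memory}
A sensor sees the consensus mode with weight only $\sigma_1=1/m$, against a background of stable modes. In the next proof the augmented state multiplies each weight $\sigma_w$ by $mf(w)$, where $f$ is a rational function with $f(1)=1$ that is very small on the background. An ordinary observer gain then suffices.

\begin{prop}\label{prop_single}
Let $\rho>1$. Let $A$ be an invertible $n\times n$ matrix of spectral radius at most $\rho$, and let $c$ be a row with $(A,c)$ observable. If $\W$ satisfies \eqref{eq_gap} and some observer measures $cx$, then
$$\mu^*(\W)\le\frac{n\log m}{\log(1+\sqrt2)}+O(1),$$
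where the constant depends only on $(A,c,\rho)$.
\end{prop}

\begin{proof}
The constants $c_1,c_2,c_3$ below depend only on $(A,c,\rho)$. Let $k$ be even, and apply Lemma \ref{lemma_cheb} with $a=\rho$ and $E=[-1,1]$. Choose $t$ in the open unit disc so near $t_0$ that $\mathrm{Im}\,t\ge\frac12\mathrm{Im}\,t_0$ and $k\Gamma_E(t)\ge k\log(1+\sqrt2)-1$. Define
$$f_0(x)=\frac{(1-x^2)^nP_k(x)}{D_t(x)^{n+k/2}},\qquad f(w)=\frac{f_0(\rho w)}{f_0(\rho)}.$$
Then $f$ is a real proper rational function, $f(1)=1$, and
\begin{equation}\label{eq_filter}
|f(w)|\le c_1(1-\rho|w|)^n(1+\sqrt2)^{-k}\qquad\text{for real $w$ with }\rho|w|\le1.
\end{equation}

Let $\omega$ be the monic multiple of $\big(\det D_t(\rho zA^{-1})\big)^{n+k/2}$. It has degree $N=n(2n+k)$. Its zeros are $\lambda t/\rho$ and $\lambda\bar t/\rho$, with $\lambda$ an eigenvalue of $A$, so it is Schur. Choose $h\in\mathbb{R}^n$ such that $A-hc$ is nilpotent. With $\chi_A=\det(zI-A)$, this gives $1+c(zI-A)^{-1}h=z^n/\chi_A$. In the notation of Lemma \ref{lemma_loop}, set
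$$p=m\,\omega(z)f(zA^{-1})h,\qquad F=\omega(z)\Big(1+m\sum_w\sigma_wf(w)\,c(zI-wA)^{-1}h\Big).$$
The vector $p$ is a real polynomial of degree at most $N$. The function $f_w(y)=(f(y)-f(w))/(y-w)$ is strictly proper and has the same denominator as $f$. Since $zI-wA=A(zA^{-1}-wI)$, we get
$$q:=F-Gp=\omega(z)-m\sum_w\sigma_w\,cA^{-1}\,\omega(z)f_w(zA^{-1})\,h.$$
So $q$ is a real monic polynomial of degree $N$.

By \eqref{eq_gap}, the eigenvalue $1$ of $\W$ is simple, so $\sigma_1=1/m$. Also $\det(zI-\W\otimes A)=\chi_A\chi_s$ with $\chi_s$ Schur. By Lemma \ref{lemma_loop}, memory $N$ gives the characteristic polynomial
$$\chi_s\,\omega\,(z^n+\chi_A\Delta),\qquad\Delta(z)=m\sum_{w\ne1}\sigma_wf(w)\,c(zI-wA)^{-1}h.$$
The Jordan form gives $\|A^j\|\le c_2\binom{j+n-1}{n-1}\rho^j$. Summing the Neumann series, we obtain $\|(zI-wA)^{-1}\|\le c_2(1-\rho|w|)^{-n}$ for $|z|\ge1$ and $\rho|w|<1$. By \eqref{eq_filter}, $|\Delta|\le c_3m(1+\sqrt2)^{-k}$ on $|z|\ge1$. On the same set $|\chi_A|\le(1+\rho)^n|z|^n$. The characteristic polynomial is therefore Schur as soon as $(1+\sqrt2)^k>c_3(1+\rho)^nm$. The least such even $k$ gives the claim.
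\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general}]
Let $c^{(1)},\cdots,c^{(s)}$ be the rows of $C^\circ$. Let $\mathcal{V}_0$ be the invariant subspace of the unstable eigenvalues of $A$, and let $\mathcal{V}_j$ be the largest $A$-invariant subspace of $\mathcal{V}_{j-1}\cap\ker c^{(j)}$. Detectability gives $\mathcal{V}_s=\{0\}$. Choose complements with $\mathbb{R}^n=\mathcal{X}_0\oplus\mathcal{V}_0$ and $\mathcal{V}_{j-1}=\mathcal{X}_j\oplus\mathcal{V}_j$, and ignore those of dimension zero.

In these coordinates $A$ is block lower triangular, with diagonal blocks $A_0,A_1,\cdots$. The block $A_0$ is stable. For $j\ge1$ the block $A_j$ is invertible, the row $c^{(j)}$ vanishes on the later blocks, and its restriction to $\mathcal{X}_j$ forms an observable pair with $A_j$.

For each $j\ge1$, give the observer that owns $c^{(j)}$ the gains of Proposition \ref{prop_single} for this pair, with $\rho=\rho(A)$. Drive them by the residual of the row $c^{(j)}$, and inject their output into $\mathcal{X}_j$. Group the $j$-th blocks of all errors with the $j$-th augmented state. Then \eqref{eq_error} is block lower triangular. Its diagonal blocks are $\W\otimes A_0$, which is stable since $\|\W\|=1$, and the stable loops of Proposition \ref{prop_single}. The dimensions of the $\mathcal{X}_j$ with $j\ge1$ add up to $n_u$.
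\end{proof}

From now on we consider the scalar system \eqref{eq_scalar}. We put $X=a\W$, let $\sigma$ be the spectral measure of $X$ at vertex $1$, and let
$$g(z)=e_1^T(zI-X)^{-1}e_1=\sum_x\frac{\sigma_x}{z-x}.$$
With local gains, an augmented state at an observer other than the first receives no input and can be deleted. So $\mu^*(\W)$ is the least $\mu$ for which $\det(zI-X)(q+pg)$ is Schur for some $p,q$ as in Lemma \ref{lemma_loop}. Orthogonal polynomials now save a further factor of two.

\begin{prop}\label{prop_pade}
Suppose that \eqref{eq_gap} holds and that the eigenvalues of $X$ other than $a$ lie in $E=[l,r]\subseteq[-1,1]$. Let $t$ be nonreal with $|t|\le1$. Then $\mu^*(\W)\le k+2$ for every integer $k\ge0$ with
\begin{equation}\label{eq_pade}
\cosh^2\big(k\Gamma_E(t)\big)>m\,\max_{x\in E}\frac{(r-x)\,|a-t|^4}{(a-r)\,|x-t|^4}.
\end{equation}
\end{prop}

\begin{proof}
The inequality is strict, so we may assume $|t|<1$. If $\sigma$ has at most $k+2$ atoms, then $g$ has degree at most $k+2$ and ordinary pole placement proves the claim. Assume that it has more.

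Let $\omega=D_t^{k+2}$ and $\tau_x=\sigma_x/\omega(x)$. Let $p$ be the orthogonal polynomial of degree $k+1$ for the positive measure $\tau$, scaled so that $\sum_x\tau_xx^{k+1}p(x)=1$. Its zeros are real and lie strictly below the largest atom $a$. Put
$$\Psi(z)=\sum_x\frac{\tau_xp(x)}{z-x},\qquad F=\omega\Psi.$$
The functions $F$ and $pg$ have the same poles and residues, so $q=F-pg$ is a polynomial. Orthogonality gives $\Psi=z^{-k-2}+O(z^{-k-3})$ at infinity, so $q$ is monic of degree $k+2$. Since $p(a)\ne0$, the pole of $F$ at $a$ cancels the only unstable zero of $\det(zI-X)$. It remains to show that $\Psi$ has no zero with $|z|\ge1$.

We first locate a zero of $p$. By Lemma \ref{lemma_cheb}(a) and \eqref{eq_pade},
$$\sum_x\tau_x(x-r)P_k(x)^2\ge\frac{(a-r)\cosh^2(k\Gamma_E(t))}{m\,|a-t|^4}-\max_{x\in E}\frac{r-x}{|x-t|^4}>0.$$
The Gauss quadrature at the zeros of $p$ has positive weights and is exact up to degree $2k+1$. Hence $p$ has a zero $y\in(r,a)$.

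As a polynomial in $x$, $(p(z)-p(x))/(z-x)$ has degree $k$ and is orthogonal to $p$. Therefore
$$p(z)\Psi(z)=\sum_x\frac{\tau_xp(x)^2}{z-x}.$$
The right side has no nonreal zero, and no zero in $(-\infty,-1]\cup(a,\infty)$. Let $x_*<1$ be the largest atom below $a$. On $(x_*,a)$ the right side has negative derivative, so it has at most one zero there, counted with multiplicity. That zero is the zero $y$ of $p$. Thus $\Psi$ does not vanish on $(x_*,a)$, which contains $[1,a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_scalar}(i)]
Take $E=[-1,1]$ and $t=t_0$. For real $x$ we have $(a^2+1)|x-t_0|^2=(ax-1)^2+(a-x)^2$. So $|a-t_0|/|x-t_0|\le(a^2-1)/(a-x)$ on $E$. The maximum in \eqref{eq_pade} is then at most
$$\max_{x\in E}\frac{(a^2-1)^4}{(a-1)(a-x)^3}=(a+1)^4.$$
By Lemma \ref{lemma_cheb}(b), the left side of \eqref{eq_pade} exceeds $\frac14(3+2\sqrt2)^k$.
\end{proof}

\subsection{Lower Bounds on the Memory}
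We call a pair of real polynomials $(p,q)$ \textit{admissible of size $k$} if, for some integer $\mu$ with $0\le\mu\le k$,
$$\deg p\le k,\qquad F:=q+pg=z^\mu+O(z^{\mu-1})\ \text{ at infinity},\qquad\det(zI-X)F\ \text{ is Schur}.$$
Stabilizing local gains of memory $\mu$ give an admissible pair with $k=\mu$. Adding a small constant to $p$ preserves admissibility. We may therefore assume, and always do, that $p$ vanishes at no atom of $\sigma$.

Let $\mathcal{U}$ be the set of unstable eigenvalues of $X$, and let $\mathcal{S}$ be the set of atoms in $(-1,1)$. Let $v=\prod_{u\in\mathcal{U}\setminus\{a\}}(z-u)$. Let $s$ be the monic polynomial formed by the zeros of $p$ in $(-1,1)$, with their multiplicities.

The next lemma is the key to the converses. It shows that any stabilizing gains produce a rational function of degree $O(k)$ that is large at $a$ and small on the stable spectrum. It does not assume \eqref{eq_gap}.

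\begin{lemma}\label{lemma_identity}
Let $(p,q)$ be admissible of size $k$.
\begin{itemize}
\item[(a)] The unstable eigenvalues of $X$ are simple, and $\sigma_a=1/m$. Between any two consecutive ones of the same sign, $p$ has a zero. In particular $|\mathcal{U}|\le k+2$.
\item[(b)] There is a monic Schur polynomial $\omega$ of degree $|\mathcal{U}|+\deg s+\mu+1$, with no zero in $\mathcal{S}$, such that $\Theta=vsp/\omega$ satisfies $\Theta(a)\ne0$ and
\begin{equation}\label{eq_identity}
\sum_{x\in\mathcal{S}}\sigma_x|\Theta(x)|\le\frac{|\Theta(a)|}{m}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The poles of $F$ are simple, and they must cancel all unstable zeros of $\det(zI-X)$. So each $u\in\mathcal{U}$ is a simple eigenvalue and a pole of $F$, with residue $\sigma_up(u)$. The eigenvector for $a$ is $\one$, which gives $\sigma_a=1/m$. Moreover, $F$ has no zero with $|z|\ge1$. A real rational function has a zero between two consecutive simple real poles whose residues have the same sign. Hence $p$ changes sign between consecutive points of $\mathcal{U}\cap[1,\infty)$, and also between consecutive points of $\mathcal{U}\cap(-\infty,-1]$.

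(b) If $\mathcal{S}$ is empty, take a power of $z$ for $\omega$. Otherwise consider $\Phi=(z-a)vsF$. All its zeros lie in the open unit disc. Its poles are the points $x\in\mathcal{S}$, with residues $(x-a)v(x)s(x)p(x)\sigma_x$. These residues have a common sign, because $sp$ does not change sign in $(-1,1)$. So $\Phi$ has a zero $y_j$ in each of the $|\mathcal{S}|-1$ gaps of $\mathcal{S}$. By interlacing,
$$\Lambda(z):=\frac{\prod_j(z-y_j)}{\prod_{x\in\mathcal{S}}(z-x)}=\sum_{x\in\mathcal{S}}\frac{\tau_x}{z-x}\qquad\text{with all }\tau_x>0.$$
Then $\omega=\Phi/\Lambda$ is a monic Schur polynomial of the stated degree, with no zero in $\mathcal{S}$. Comparing residues in $\Phi=\omega\Lambda$ gives $(x-a)\Theta(x)\sigma_x=\tau_x$. Evaluating at $a$ gives $\Theta(a)\sigma_a=\Lambda(a)$. Therefore
$$\frac{\Theta(a)}{m}=\sum_{x\in\mathcal{S}}\frac{\tau_x}{a-x}=\sum_{x\in\mathcal{S}}\sigma_x|\Theta(x)|.$$
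\end{proof}

On a graph of bounded degree such a function cannot have small degree, since a polynomial in $X$ of small degree reaches only a few vertices.

\begin{prop}\label{prop_lower}
If all degrees are at most $d$ and there is an admissible pair of size $k$, then $m\le\big((d+1)K^2\big)^{2k+2}$.
\end{prop}

\begin{proof}
For $t\ne a$ let $b_t(x)=(x-t)/(a-t)=1-(a-x)/(a-t)$. The ratio $\Theta(x)/\Theta(a)$ is the product of $b_t(x)$ over the zeros of $vsp$, divided by the product over the zeros of $\omega$. Let $x\in(-1,1)$. For a zero of $\omega$ we have $|b_t(x)|\le2/(a-1)\le K$. We sort the zeros of the numerator as follows.
\begin{enumerate}
\item A zero $t$ of $s$ is also a zero of $p$. Together they contribute $|b_t(x)|^2$.
\item A zero $t\le-1$ of $v$ has $|b_t(x)|\le1$, so it contributes at least $|b_t(x)|^2$.
\item For a zero $t\ge1$ of $v$, Lemma \ref{lemma_identity}(a) gives a zero $y$ of $p$ between $t$ and the next point of $\mathcal{U}$ in the direction of $a$. Different $t$ get different $y$. Both when $t<y<a$ and when $a<y<t$, we have $|b_y(x)|\ge|b_t(x)|$. So $t$ and $y$ together contribute at least $|b_t(x)|^2$.
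\item A remaining zero $t$ of $p$ with $|a-t|>(a-1)/2$ has $|b_t(x)|\le K$, so it contributes at least $|b_t(x)|^2/K$.
\item A remaining zero $t$ of $p$ with $|a-t|\le(a-1)/2$ contributes $|b_t(x)|\ge1$.
\end{enumerate}
Let $P$ be the product of the $b_t$ over the points $t$ in the first four classes. This complex polynomial has degree at most $\deg p+\deg v\le2k+1$. It equals $1$ at $a$ and vanishes on $\mathcal{U}\setminus\{a\}$. Since $\deg\omega\le3k+3$, we have $|P(x)|^2\le K^{4k+3}|\Theta(x)/\Theta(a)|$ on $\mathcal{S}$. By \eqref{eq_identity},
$$\|P(X)e_1\|^2=\sum_x\sigma_x|P(x)|^2\le\frac{1+K^{4k+3}}{m}\le\frac{K^{4k+4}}{m}.$$
The vector $P(X)e_1$ is supported within distance $2k+1$ of vertex $1$, so it has at most $(d+1)^{2k+1}$ nonzero entries. Their sum is $\one^TP(X)e_1=P(a)=1$. The Cauchy--Schwarz inequality gives $1\le(d+1)^{2k+1}K^{4k+4}/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_scalar}(ii)]
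If $\mu^*(\W)$ is finite, apply Proposition \ref{prop_lower} with $k=\mu^*(\W)$.
\end{proof}

The observer \eqref{eq_observer} also allows residuals and augmented states to be transmitted. In the worst case this does not remove the logarithm.

\begin{prop}\label{prop_nonlocal}
Consider \eqref{eq_scalar} with $a=1.002$. There are arbitrarily large graphs of maximum degree $4$ that satisfy \eqref{eq_ratio} and have the following property. For $\W=I_m-\alpha L$ with any $\alpha>0$, all stabilizing gains in \eqref{eq_observer}, local or not, have memory at least $\log m/(2\log(5K^2))-2$.
\end{prop}

\begin{proof}
See Appendix \ref{app_nonlocal}.
\end{proof}

\subsection{Random Regular Graphs}
Theorem \ref{thm_random} rests on two deterministic lemmas. In both, $a>1$ is fixed and we consider a sequence of graphs with $m\to\infty$.

\begin{lemma}\label{lemma_sharp}
Let $J\subset(-1,1)$ be a compact interval of positive length. Suppose that the weight matrices satisfy \eqref{eq_gap} and that, with $\delta=(\log m)^{-3}$,
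\begin{equation}\label{eq_thick}
\sigma\big([x-\delta,x+\delta]\big)\ge(\log m)^{-8}\qquad\text{for all }x\in J.
\end{equation}
Then $\liminf\mu^*(\W)/\log m\ge1/(2\gamma(J))$.
\end{lemma}

\begin{proof}
See Appendix \ref{app_sharp}.
\end{proof}

The second lemma is a weighted form of the Alon--Boppana--Serre theorem \cite{hoory2006}. We include a proof because our weights may be negative or unbounded.

\begin{lemma}\label{lemma_many}
Suppose that the graphs are $d$-regular and that, for each fixed $r$, the ball of radius $r$ around all but $o(m)$ vertices induces a tree. If $a>\rho_d$, then there is $c>0$ such that, for large $m$ and every weight matrix $\W$, the matrix $a\W$ has at least $cm$ unstable eigenvalues, counted with multiplicity.
\end{lemma}

\begin{proof}
See Appendix \ref{app_many}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_random}]
Let $M=(dI_m-L)/\sqrt{d-1}$ be the normalized adjacency matrix. There are sets of $d$-regular graphs, of probability tending to one, such that every sequence drawn from them has the following known properties.
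\begin{itemize}
\item[(R1)] The eigenvalues of $M$ on $\one^\perp$ lie in $[-2-o(1),2+o(1)]$ \cite{friedman2008}.
\item[(R2)] For some $c'>0$, the ball of radius $c'\log m$ around all but $o(m)$ vertices induces a tree \cite[Proposition 2.1]{huang2024}. By exchangeability we may include vertex $1$ among these vertices.
\item[(R3)] Let $m_d$ be the Stieltjes transform of the Kesten--McKay density, which is continuous and positive on $(-2,2)$. Then $e_1^T(M-zI)^{-1}e_1-m_d(z)\to0$, uniformly for $\mathrm{Re}\,z$ in a compact subset of $(-2,2)$ and $m^{-1/2}\le\mathrm{Im}\,z\le1$. This is the local law of Huang and Yau \cite[Theorem 4.2]{huang2024}, as restated in \cite[Theorem 2.4]{huang2024b}, at a vertex with a tree neighborhood.
\end{itemize}
It suffices to prove the assertions along every such sequence.

(i) We have $X=a(1-\alpha d)I_m+a\alpha\sqrt{d-1}\,M$, and this affine map takes $[-2,2]$ onto $E$. Let $E'\subset(-1,1)$ be a compact interval that contains $E$ in its interior. By (R1), for large $m$, \eqref{eq_gap} holds and Proposition \ref{prop_pade} applies to $E'$. For each nonreal $t$ with $|t|\le1$ it gives $\mu^*\le\log m/(2\Gamma_{E'}(t))+O(1)$. Optimizing $t$ and shrinking $E'$ to $E$, we get $\limsup\mu^*/\log m\le1/(2\gamma(E))$.

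Now let $J$ be a compact interval in the interior of $E$, and let $\eta=(\log m)^{-7}$. By (R3) there is $c''>0$ such that, for large $m$ and all $x\in J$,
$$c''\le\sum_y\frac{\sigma_y\,\eta}{(x-y)^2+\eta^2}\le\frac{\sigma([x-\delta,x+\delta])}{\eta}+\frac{\eta}{\delta^2}.$$
Since $\eta/\delta^2\to0$, \eqref{eq_thick} holds for large $m$. Apply Lemma \ref{lemma_sharp} and let $J$ increase to $E$.

(ii) By Lemma \ref{lemma_identity}(a), $\mu^*(\W)+2$ is at least the number of unstable eigenvalues of $a\W$. For each $m$, pick from the above set a graph for which the minimum of this number over $\W$ is smallest. By (R2), Lemma \ref{lemma_many} applies to this sequence and proves the claim.
\end{proof}

\section{Discussions and Future Work}\label{section_discussions}
The eigenratio condition \eqref{eq_ratio} is not necessary for an augmented observer to exist, but it does mark a change in its cost. Under it, $O(\log m)$ augmented states suffice for a fixed detectable system. They sit at no more than $n_u$ sensors, and all other observers only average and apply $A$. For the scalar system with local gains on random regular graphs, the memory is logarithmic below the threshold, and no symmetric weights make it sublinear above.

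The lower bounds measure the price of symmetric weights. They do not apply to directed weights: for \eqref{eq_scalar}, a spanning tree directed away from the sensor needs no augmented state, as in \cite{mitra2018}. For gains that are not local we have proved only Proposition \ref{prop_nonlocal}. Our designs also aim only at stability. They place closed loop poles near the unit circle, and we make no claim about their response to noise.

Three questions remain open. We do not know whether the memory must grow in proportion to $n_u$, and for $n_u=1$ the coefficient in Theorem \ref{thm_general} is twice the optimal one. Theorem \ref{thm_random} leaves out the critical value $a=\rho_d$. Finally, we do not know whether transmitting residuals and augmented states changes the constant or the threshold in that theorem.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop_nonlocal}}\label{app_nonlocal}
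Take a complete binary tree of depth $h$ with root $1$. Connect its leaves by a $3$-regular graph whose second Laplacian eigenvalue is at least $1/10$. Such a graph exists for large $h$ by \cite{friedman2008}, since $3-2\sqrt2>1/10$. All degrees are at most $4$, so $\lambda_m\le8$.

We first check \eqref{eq_ratio}. Let $f\in\mathbb{R}^m$ have sum zero over the leaves, and let $\nu_j$ be the norm of its restriction to level $j$. For $j<h$ let $\theta_j^2$ be the sum of the squared differences of $f$ over the edges between levels $j$ and $j+1$. Let $\theta_h^2$ be the same sum over the edges between leaves. The triangle inequality gives $\sqrt2\,\nu_j\le\nu_{j+1}+\theta_j$ for $j<h$, and the choice of the leaf graph gives $\sqrt2\,\nu_h\le\sqrt{20}\,\theta_h$. Taking Euclidean norms in $j$, we get $(\sqrt2-1)^2\|f\|^2\le20f^TLf$. By the Courant--Fischer theorem, $\lambda_2\ge1/117$. So the right side of \eqref{eq_ratio} is at least $937/935>1.002$.

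Now take stabilizing gains of memory $\mu$, and let $q=\det(zI-\mathbf{R})$. The transfer function from the only nonzero residual to observer $i$ is
$$\frac{p_i}{q}=\mathbf{H}_{i1}+\sum_{l\ge0}[\mathbf{S}\mathbf{R}^l\mathbf{Q}]_{i1}\,z^{-l-1}.$$
Let $i$ be on level $j$. The sparsity constraint gives $\mathbf{H}_{i1}=0$ if $j>1$, and $[\mathbf{S}\mathbf{R}^l\mathbf{Q}]_{i1}=0$ if $j>l+2$. Hence $\deg p_i\le\mu+1-j$. As in Lemma \ref{lemma_loop}, the characteristic polynomial is $\det(zI-X)F$, where
$$F=q+\sum_ip_ig_i=z^\mu+O(z^{\mu-1}),\qquad g_i=e_1^T(zI-X)^{-1}e_i.$$

Let $\one_j$ be the indicator vector of level $j$. The span of these vectors is invariant under $X$, and $X$ acts on it by a tridiagonal matrix with nonzero off-diagonal entries. So $\one_j=Y_j(X)e_1$ for a polynomial $Y_j$ of degree $j$, and $g_i$ depends only on the level $j$ of $i$. Thus
$$g_i=2^{-j}e_1^T(zI-X)^{-1}\one_j=2^{-j}\sum_x\frac{\sigma_xY_j(x)}{z-x},$$
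which differs from $2^{-j}Y_jg$ by a polynomial. Consequently $F=\tilde q+\tilde pg$ with polynomials $\tilde p,\tilde q$ and $\deg\tilde p\le\mu+1$. This pair is admissible of size $\mu+1$, and Proposition \ref{prop_lower} with $d=4$ completes the proof.

\subsection{Proof of Lemma \ref{lemma_sharp}}\label{app_sharp}
Apply Lemma \ref{lemma_identity} to local gains of memory $\mu=\mu^*(\W)$. Here $\mathcal{U}=\{a\}$. So $\Theta=sp/\omega$ vanishes at infinity, and $N=\deg\omega\le2\mu+2$. By Theorem \ref{thm_scalar}(i), $N=O(\log m)$.

The poles of $\Theta$ may be close to $J$, so we first move them. Fix $\eta\in(0,a-1)$. Replace each zero $u$ of $\omega$ by
$$\tilde u=\mathrm{Re}\,u+\mathrm{i}\sqrt{(\mathrm{Im}\,u)^2+\eta^2},$$
and call the resulting function $\tilde\Theta$. The points $\tilde u$ lie in the compact set $\Omega=\{|z|\le1+\eta,\ \mathrm{Im}\,z\ge\eta\}$. For real $x$ we have $|x-\tilde u|^2=|x-u|^2+\eta^2$. Therefore
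\begin{equation}\label{eq_move}
|\tilde\Theta|\le|\Theta|\ \text{ on }\mathcal{S},\qquad|\Theta(a)|\le|\tilde\Theta(a)|\exp\frac{N\eta^2}{2(a-1)^2}.
\end{equation}

Let $\psi$ be the inverse Joukowski map from the complement of $J$ in the Riemann sphere onto the exterior of the unit disc. The Green function of this complement is
$$\mathcal{G}(z,u)=\log\left|\frac{\psi(z)\overline{\psi(u)}-1}{\psi(z)-\psi(u)}\right|
=\frac12\log\left(1+\frac{(|\psi(z)|^2-1)(|\psi(u)|^2-1)}{|\psi(z)-\psi(u)|^2}\right).$$
We need two of its properties. First, $\mathcal{G}(z,u)=O(\mathrm{dist}(z,J)^{1/2})$ for $z$ near $J$, uniformly in $u\in\Omega$, because $|\psi(z)|-1$ has that order. Second, $\mathcal{G}(a,u)=\Gamma_J(u)$. To see this, apply the map $z\mapsto1/(a-z)$. It sends $a$ to infinity, $J$ to an interval $[l',r']$, and $u$ to a point $u'$. The Green function with pole at infinity is $\arccosh\big((|u'-l'|+|u'-r'|)/(r'-l')\big)$, which simplifies to \eqref{eq_gamma}.

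Let $B=\max_J|\tilde\Theta|>0$, attained at $x_0$. The maximum principle gives the Bernstein--Walsh inequality
\begin{equation}\label{eq_bw}
|\tilde\Theta(z)|\le B\exp\sum_{\tilde u}\mathcal{G}(z,\tilde u).
\end{equation}
Since $N=O(\log m)$, it follows that $|\tilde\Theta|=O(B)$ within distance $(\log m)^{-2}$ of $J$. By Cauchy's estimate, $|\tilde\Theta'|=O(B\log^2m)$ within half that distance. So, for large $m$, $|\tilde\Theta|\ge B/2$ on $[x_0-\delta,x_0+\delta]$, and this interval lies in $(-1,1)$. Combining \eqref{eq_thick}, \eqref{eq_identity}, \eqref{eq_move}, and \eqref{eq_bw} at $z=a$, we obtain
$$\frac{B}{2(\log m)^8}\le\frac{|\Theta(a)|}{m}\le\frac{B}{m}\exp\left[(2\mu+2)\left(\max_\Omega\Gamma_J+\frac{\eta^2}{2(a-1)^2}\right)\right].$$
Take logarithms and let $m\to\infty$. Then let $\eta\to0$, and use $\limsup_{\eta\to0}\max_\Omega\Gamma_J\le\gamma(J)$.

\subsection{Proof of Lemma \ref{lemma_many}}\label{app_many}
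Let $\theta=1/a$, so that $\theta d<2\sqrt{d-1}$. On the infinite $d$-regular tree, let $\phi$ be the unit vector that is proportional to $(d-1)^{-j/2}$ at distance $j\le r$ from the root and is zero elsewhere. Let $\beta\le d$ be its Rayleigh quotient for the adjacency operator. As $r\to\infty$, $\beta$ tends to $2\sqrt{d-1}$. Fix $r$ with $\beta>\theta d$.

Suppose that the lemma is false. Along a subsequence there are then weight matrices with only $N=o(m)$ eigenvalues of modulus at least $\theta$. Call a vertex \textit{good} if its ball of radius $r$ induces a tree and $\|\W f\|<\theta\|f\|$ for every nonzero $f$ supported in that ball.

Take vertices that violate the second requirement and have mutual distances greater than $2r+2$. The violating vectors have disjoint supports, and so do their images under $\W$. Hence $\|\W f\|\ge\theta\|f\|$ on their span, and there are at most $N$ of them. Choosing a maximal such family shows that at most $(d+1)^{2r+2}N$ vertices violate the second requirement. So all but $o(m)$ vertices are good.

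For a good vertex $u$ let $\phi_u$ be the copy of $\phi$ centered at $u$, and put
$$D_u=\sum_i\mathbf{w}_{ii}\phi_u(i)^2,\qquad O_u=\sum_{i\ne j}\mathbf{w}_{ij}\phi_u(i)\phi_u(j).$$
Test $\W$ on $\phi_u$, and on $\phi_u$ with its sign reversed at odd distances from $u$. This gives $|D_u\pm O_u|<\theta$, that is, $|D_u|+|O_u|<\theta$. Since $d/\beta\ge1$,
\begin{equation}\label{eq_average}
\sum_{u\text{ good}}\Big(D_u+\frac d\beta\,O_u\Big)\le\frac{\theta d}{\beta}\,m.
\end{equation}
The left side equals $\sum_i\sum_{j\in\mathcal{N}_i}\mathbf{w}_{ij}\kappa_{ij}$, where $\kappa_{ii}=\sum_u\phi_u(i)^2$ and $\kappa_{ij}=(d/\beta)\sum_u\phi_u(i)\phi_u(j)$ for $j\ne i$, with $u$ ranging over the good vertices.

For all but $o(m)$ vertices $i$, the ball of radius $2r+1$ around $i$ induces a tree and consists of good vertices. For such $i$ we have $\kappa_{ii}=\|\phi\|^2=1$. By the symmetry of the tree, the $d$ sums $\sum_u\phi_u(i)\phi_u(j)$ for the neighbors $j$ of $i$ are equal, and they add up to $\beta$. So $\kappa_{ij}=1$, and row $i$ contributes $\sum_j\mathbf{w}_{ij}=1$.

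Each of the other rows contributes $O(1)$. Indeed, the $\kappa_{ij}$ are bounded, and $\kappa_{ij}\ne0$ implies that $i$ lies in the ball of a good vertex, so that $\|\W e_i\|<1$. The left side of \eqref{eq_average} is therefore $m-o(m)$. This contradicts $\theta d/\beta<1$.

\begin{thebibliography}{99}

\bibitem{park2012}
S.~Park and N.~C. Martins, ``An augmented observer for the distributed estimation problem for LTI systems,'' arXiv:1112.0835, 2011.

\bibitem{park2017}
S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Automat. Contr.}, vol.~62, no.~2, pp. 561--576, 2017.

\bibitem{wang2018}
L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Automat. Contr.}, vol.~63, no.~7, pp. 2123--2130, 2018.

\bibitem{zhao2026}
R.~Zhao, G.~Yang, J.~Fleming, and B.~Chen, ``Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework,'' arXiv:2603.20144, 2026.

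\bibitem{khan2010}
U.~A. Khan, S.~Kar, A.~Jadbabaie, and J.~M.~F. Moura, ``On connectivity, observability, and stability in distributed estimation,'' in \emph{49th IEEE Conference on Decision and Control}, 2010.

\bibitem{mitra2018}
A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~63, no.~11, pp. 3689--3704, 2018.

\bibitem{fattore2026}
G.~Fattore, M.~E. Valcher, R.~Gao, and G.-H. Yang, ``Distributed state estimation of discrete-time LTI systems via Jordan canonical representation,'' arXiv:2603.10656, 2026.

\bibitem{wang2019}
L.~Wang, J.~Liu, A.~S. Morse, and B.~D.~O. Anderson, ``A distributed observer for a discrete-time linear system,'' in \emph{58th IEEE Conference on Decision and Control}, 2019, pp. 367--372.

\bibitem{han2018}
W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``Towards a minimal order distributed observer for linear systems,'' arXiv:1708.02221, 2017.

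\bibitem{sundaram2007}
S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{American Control Conference}, 2007.

\bibitem{isufi2017}
E.~Isufi, A.~Loukas, A.~Simonetto, and G.~Leus, ``Autoregressive moving average graph filtering,'' \emph{IEEE Trans. Signal Processing}, vol.~65, no.~2, 2017.

\bibitem{stahl1992}
H.~Stahl and V.~Totik, \emph{General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem{youla1974}
D.~C. Youla, J.~J. Bongiorno, and C.~N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol.~10, pp. 159--173, 1974.

\bibitem{smith1986}
M.~C. Smith and K.~P. Sondergeld, ``On the order of stable compensators,'' \emph{Automatica}, vol.~22, pp. 127--129, 1986.

\bibitem{friedman2008}
J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, no.~910, 2008.

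\bibitem{hoory2006}
S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, pp. 439--561, 2006.

\bibitem{huang2024}
J.~Huang and H.-T. Yau, ``Spectrum of random $d$-regular graphs up to the edge,'' \emph{Comm. Pure Appl. Math.}, vol.~77, 2024.

\bibitem{huang2024b}
J.~Huang, T.~McKenzie, and H.-T. Yau, ``Optimal eigenvalue rigidity of random regular graphs,'' arXiv:2405.12161, 2024.

\end{thebibliography}

\end{document}
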